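# Prescribing the number of facial reduction steps in Lasserre's hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki and Muramatsu gave a polynomial optimization problem (POP) whose sum-of-squares relaxation of order $r$ needs $2r-1$ facial reduction steps to reach its minimal cone. We ask which functions of $r$ can take the place of $2r-1$. Let $P_1,P_2,\dots$ be feasible, but not strictly feasible, semidefinite programs with rational data, where $P_r$ is computable in time polynomial in $r$. We construct a single POP whose relaxation of order $r$ has singularity degree exactly $r+\mathrm{sd}(P_r)$ for all large $r$. In particular, every polynomially bounded integer function $\phi(r)>r$ that is computable in time polynomial in $r$ is, for all large $r$, the singularity degree of the relaxations of a fixed POP. The POP minimizes a sum of squares of variables under constraints of degree at most four. Its feasible set is unbounded, and its number of variables depends on the given sequence.

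**Key words:** Facial Reduction, Singularity Degree, Polynomial Optimization, Sums of Squares.

## 1. Introduction

Our starting point is the Polynomial Optimization Problem (POP)

$$\inf\{f(\xi)\mid g_1(\xi)\ge0,\dots,g_m(\xi)\ge0\},\qquad \xi\in\mathbb R^n. \tag{1}$$

Put $g_0=1$ and $d_i=\lceil\deg g_i/2\rceil$, and let $u_d(\xi)$ be the vector of monomials of degree at most $d$. Lasserre's sum-of-squares (SOS) relaxation [8] of order $r$ is the Semidefinite Programming (SDP) problem

$$\sup\Big\{\lambda\ \Big|\ f-\lambda=\sum_{i=0}^m\sigma_ig_i,\quad \sigma_i=u_{r-d_i}^TX_iu_{r-d_i},\quad X_i\succeq0\Big\}. \tag{2}$$

We say that a tuple $X=(X_0,\dots,X_m)$ of symmetric matrices *represents* the polynomial $\sum_i\sigma_ig_i$. After $\lambda$ is eliminated, the feasible region of (2) is $\mathcal A_r\cap\mathcal K$. Here $\mathcal K$ is a product of positive semidefinite cones, and $\mathcal A_r$ is the affine space of tuples that represent $f$ plus a constant.

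For any affine space $\mathcal A$ that meets such a cone $\mathcal K$, let $\mathcal B$ be the space of linear functionals vanishing on $\mathcal A$, and define

$$\mathcal F_0=\mathcal K,\qquad \mathcal F_{t+1}=\mathcal F_t\cap(\mathcal B\cap\mathcal F_t^*)^\perp. \tag{3}$$

Waki and Muramatsu [14] call this iteration FRA-CE. They showed that it is a facial reduction algorithm in the sense of Borwein and Wolkowicz [4], and that it is dual to the conic expansion of Luo, Sturm and Zhang [10].

The faces (3) decrease strictly until they reach the minimal cone $\mathcal K_{\min}$, the smallest face containing $\mathcal A\cap\mathcal K$. The number of strict decreases is the *singularity degree* $\mathrm{sd}$. No facial reduction algorithm needs fewer steps, and Sturm [13] proved that a Hölder error bound holds with exponent $2^{-\mathrm{sd}}$. We write $\mathrm{sd}_r$ for the singularity degree of (2).

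For the POP $\inf\{x\mid x\ge0,\ x^2-1\ge0\}$, Theorem 4.7 of [14] gives $\mathrm{sd}_r=2r-1$. This number can be read in two ways. It counts the degrees that have to be removed, and it is also about two thirds of the total size $3r+1$ of the matrices. In $n$ variables, the first reading suggests growth like $r$, while the second allows growth like $r^n$. This leads to our question:

*Which sequences $(\mathrm{sd}_r)$ arise from one fixed POP?*

The main contribution of this paper is that, apart from an additive term $r$, these sequences are as general as those of arbitrary SDP problems. Let $(P_r)$ be feasible, but not strictly feasible, rational SDP problems, where $P_r$ is computable in time polynomial in $r$. Then there is a POP with integer coefficients such that

$$\mathrm{sd}_r=r+\mathrm{sd}(P_r)\quad\text{for all sufficiently large } r$$

(Theorem 4.4). In the other direction, the relaxations of a rational POP are themselves computable in time polynomial in $r$.

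A second contribution is an explicit supply of growth rates. Every polynomially bounded integer function $\phi(r)>r$ that is computable in time polynomial in $r$ equals $\mathrm{sd}_r$ for some POP and all large $r$ (Corollary 5.1). Thus $\mathrm{sd}_r$ can be $r^{100}$, or $\lfloor r^{3/2}\rfloor$, or the $r$-th prime, and it need not be monotone. These relaxations are correspondingly ill-conditioned: for large $r$ they admit no error bound with exponent above $2^{r-\phi(r)}$ (Corollary 5.2).

We now compare these results with earlier work. Sturm [13] gave SDP problems of every singularity degree. Hu [7] constructed binary programs in $n$ variables whose Shor relaxations have singularity degree $n$. There the relaxation order is fixed and the problem varies, whereas here the problem is fixed. Waki, Nakata and Muramatsu [15] studied the numerical failure of solvers on the example above. Along the hierarchy of one POP, the examples known to us grow at most linearly, and the size of the matrices gives the upper bound $O(r^n)$.

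Our proof borrows several ideas.

- Lemma 2.4 extends the Hankel argument of [14, Lemma 4.6].
- Lemma 2.5 is a stepwise form of the usual leading-term argument for stable quadratic modules; see Netzer [11].
- Lemma 2.3 is close to the treatment of polyhedral faces by Lourenço, Muramatsu and Tsuchiya [9].
- Linear equations whose unknowns depend on prescribed variables are known from Artin approximation, where Becker [3] used them to express derivatives. The selection of exponents by Euler operators goes back to Adler [2].
- We use the theorem that Datalog captures polynomial time [12], and we turn rules into linear inequalities in the spirit of the P-hardness of linear programming [6].

Section 2 collects lemmas on FRA-CE. Section 3 converts a system of linear equations in polynomial unknowns into a POP and computes $\mathrm{sd}_r$. Section 4 encodes a sequence of SDP problems in one such system. Section 5 gives the applications, and Section 6 contains concluding remarks.

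The following standard facts are used throughout.

- A nonempty face of $\mathbb S^N_+$ consists of the positive semidefinite matrices with range in a subspace $U$. We call $U$ the *range* of the face.
- A functional that is nonnegative on a convex cone and zero at a relative interior point is zero on the cone.
- A face of $\mathcal K$ that contains a relative interior point of another face contains that face.

## 2. FRA-CE for SDP problems and SOS relaxations

We call an element of $\mathcal B\cap\mathcal F_t^*$ a *certificate* for $\mathcal F_t$. Some certificate exposes $\mathcal F_{t+1}$ in $\mathcal F_t$ [14, Theorem 3.2]. The sequence (3) depends on $\mathcal A$ only through its linear span.

The first lemma lets us look for certificates inside a face.

**Lemma 2.1.** *Let $\mathcal G\supseteq\mathcal F_t$ be a face of $\mathcal K$. A linear functional that is nonnegative on $\mathcal F_t$ and zero on $\mathcal A\cap\operatorname{span}\mathcal G$ is zero on $\mathcal F_{t+1}$.*

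*Proof :* The set $\mathcal A\cap\operatorname{span}\mathcal G$ is nonempty, so its span is $\operatorname{span}\mathcal A\cap\operatorname{span}\mathcal G$. Hence the functional lies in $\mathcal B+\mathcal G^\perp$, and it agrees on $\mathcal G$ with a certificate. □

For a linear subspace $\mathcal L\subseteq\mathbb S^N$, let $\mathrm{sd}(\mathcal L)$ be its singularity degree in $\mathbb S^N_+$, and let $U_t(\mathcal L)$ be the range of the $t$-th face. A certificate is then a matrix orthogonal to $\mathcal L$ whose quadratic form is nonnegative on $U_t(\mathcal L)$. The common zeros of these forms in $U_t(\mathcal L)$ make up $U_{t+1}(\mathcal L)$. Note that $\mathrm{sd}(\mathbb S^N)=0$ and $\mathrm{sd}(\{0\})=1$. We write $\oplus$ for block diagonal sums.

**Lemma 2.2.** *We have $U_t(\mathcal L\oplus\mathcal L')=U_t(\mathcal L)\oplus U_t(\mathcal L')$. Hence $\mathrm{sd}(\mathcal L\oplus\mathcal L')=\max\{\mathrm{sd}(\mathcal L),\mathrm{sd}(\mathcal L')\}$.*

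*Proof :* Use induction on $t$. The diagonal blocks of a certificate are certificates, and two certificates combine into a block diagonal one. The claim follows because the zeros of a nonnegative quadratic form are a subspace. □

The next lemma shows that linear inequalities cost no additional step when they impose only linear equations on the matrix variable.

**Lemma 2.3.** *Let $\mathcal V$ be a linear space of matrices $\operatorname{Diag}(w)\oplus X$ with $w\in\mathbb R^l$. Let $\mathcal P$ be the cone of its elements with $w\ge0$. Assume that the projection of $\mathcal P$ to the $X$-block is a linear subspace $\mathcal L$ with $\mathrm{sd}(\mathcal L)\ge1$. Then $\mathrm{sd}(\mathcal V)=\mathrm{sd}(\mathcal L)$.*

*Proof :* Let $J$ be the set of indices $j$ for which $w_j$ is not identically zero on $\mathcal P$. Take an element of $\mathcal P$ whose $w$ has support $J$, and add an element with the opposite $X$-block. This gives $\operatorname{Diag}(w^\circ)\oplus0\in\mathcal P$, where $w^\circ$ has support $J$.

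Write $U_t=U_t(\mathcal L)$. We show that

$$\mathbb R^J\oplus U_t\subseteq U_t(\mathcal V)\subseteq\mathbb R^l\oplus U_t\quad\text{implies}\quad U_{t+1}(\mathcal V)=\mathbb R^J\oplus U_{t+1}.$$

The hypothesis holds for $t=0$, so this proves the lemma.

Let $W$ be a certificate for $\mathcal L$ that exposes $U_{t+1}$. The functional $W\bullet X+\sum_{j\notin J}w_j$ vanishes on $\mathcal P$. By Farkas' lemma, there is $\mu\ge0$ such that $W\bullet X+\sum_{j\notin J}w_j+\mu^Tw$ vanishes on $\mathcal V$. This is a certificate for $\mathcal V$, and it gives the inclusion $\subseteq$.

Conversely, take any certificate for $\mathcal V$. Its diagonal entries indexed by $J$ are nonnegative, and they vanish by orthogonality to $\operatorname{Diag}(w^\circ)\oplus0$. Every $X\in\mathcal L$ lifts to $\mathcal P$, so the lower block is a certificate for $\mathcal L$. The quadratic form therefore vanishes on $\mathbb R^J$ and on $U_{t+1}$, and hence on their sum. □

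We turn to the relaxation (2), which we assume to be feasible. The elements of $\mathcal B$ are the maps $X\mapsto L(\sum_i\sigma_ig_i)$, where $L$ is a linear functional on polynomials with $L(1)=L(f)=0$. The face $\mathcal F_t$ is described by subspaces $U_i^t\subseteq\mathbb R[\xi]_{r-d_i}$, the ranges of its blocks. A certificate for $\mathcal F_t$ is such an $L$ with $L(g_iu^2)\ge0$ for all $i$ and all $u\in U_i^t$.

The following lemma limits the speed of FRA-CE.

**Lemma 2.4.** *Let $0\le t\le r-1$. Then $U_0^t\supseteq\mathbb R[\xi]_{r-t}$, and every certificate $L$ for $\mathcal F_t$ vanishes on $\mathbb R[\xi]_1$.*

*Proof :* Assume the inclusion for $t$; it is clear for $t=0$. The form $(u,u')\mapsto L(uu')$ is positive semidefinite on $\mathbb R[\xi]_{r-t}$. Its kernel contains $1$, so $L$ vanishes on $\mathbb R[\xi]_1$.

If a monomial $u$ of degree at most $r-t-2$ lies in the kernel, then $L((\xi_iu)^2)=L(u\cdot\xi_i^2u)=0$, so $\xi_iu$ lies in the kernel too. Thus the kernel contains $\mathbb R[\xi]_{r-t-1}$. This holds for every certificate, which gives the inclusion for $t+1$. □

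In unbounded directions of the feasible set, FRA-CE attains this speed.

**Lemma 2.5.** *Let $V$ be a coordinate subspace of $\mathbb R^n$, and let $\eta$ be some of its coordinates. Write $\deg_\eta h$ for the degree in $\eta$ of $h|_V$. Assume the following.*

(i) *$\deg_\eta f\le2\delta$ for an integer $\delta\ge0$.*

(ii) *Each $g_i$ either vanishes on $V$ or has even degree $\deg_\eta g_i$.*

(iii) *The leading parts in $\eta$ of the nonzero polynomials $g_i|_V$ are all positive at a common point of $V$.*

*Then $\deg_\eta(g_iu^2)\le2(r-t)$ for all $u\in U_i^t$ and $0\le t\le r-\delta$.*

*Proof :* The case $t=0$ is clear. Assume the claim for some $t<r-\delta$. Let $\Omega\subset V$ be a ball on which the leading parts in (iii) are positive. Let $L(h)$ be the integral over $\Omega$ of the part of $h|_V$ of degree $2(r-t)$ in $\eta$.

Then $L(1)=L(f)=0$. For $u\in U_i^t$ we have $L(g_iu^2)\ge0$, with strict inequality if $\deg_\eta(g_iu^2)=2(r-t)$. So $L$ is a certificate. Since the degrees are even, the claim follows for $t+1$. □

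## 3. Relationship between SOS relaxations and separated systems

A *separated system* is a finite system of equations

$$\sum_jp_{ij}(z)\,v_j=0,\qquad p_{ij}\in\mathbb Z[z], \tag{4}$$

in which each unknown $v_j$ is a real polynomial in a prescribed subtuple $z^{(j)}$ of the variables $z$.

In this section we assume that $\deg p_{ij}\le1$, and that two unknowns are distinguished. One is a constant $\epsilon$. The other is a polynomial $K(x,y)$, where $x$ and $y$ are disjoint subtuples of $z$ of equal length. We identify $K=\sum K_{ab}x^ay^b$ with the matrix $(K_{ab})$.

Let $\mathcal V_r$ be the space of pairs $(K,\epsilon)$ that extend to a solution in which every unknown has degree at most $2r-2$. Put

$$\mathcal V_r^0=\{K\mid(K,0)\in\mathcal V_r\}.$$

We associate a POP with (4). First we append unknowns $A(x)$, $B(y)$ and $Q_i(x,y)$, together with the equations

$$A+B-2K=\sum_i(x_i-y_i)Q_i,\qquad \epsilon=0. \tag{5}$$

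We keep the notation (4) for the enlarged system, and we give the equation $\epsilon=0$ the number $0$. The space $\mathcal V_r$ always refers to the original system.

Next we introduce a variable $e_j$ for each unknown, a variable $c_i$ for each equation, and two more variables $s_1,s_2$. Let $h_j$ be $s_1^2$, $2s_1s_2$ or $s_2^2$ when $v_j$ is $A$, $K$ or $B$, respectively, and let $h_j=0$ otherwise. Put $q_j=h_j+\sum_ip_{ij}(z)c_i$. The POP, in the variables $\xi=(z,e,c,s)$, is

$$\left\{\begin{array}{cl}\inf& f=\sum_je_j^2\\ \text{subject to}& e_j^2+q_j\ge0,\quad e_j^2-q_j\ge0,\quad e_j^2\,(1-\|z^{(j)}\|^2)\ge0\quad\text{for all } j.\end{array}\right. \tag{6}$$

We denote the multipliers of these three constraints by $\sigma_j^+$, $\sigma_j^-$ and $\sigma_j^\circ$. All constraints are strict when every $e_j$ is $1$ and the other variables are $0$. The optimal value is $0$, and every relaxation of order $r\ge2$ attains it.

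**Theorem 3.1.** *Let $r\ge2$. Assume that there is a set $H$ of exponents of degree at most $r-1$ with the following properties.*

(i) *For every $(K,\epsilon)\in\mathcal V_r$, the matrix $K$ is symmetric and vanishes outside $H\times H$.*

(ii) *For some $(K,\epsilon)\in\mathcal V_r$, it is positive definite on $H$.*

(iii) *The subspace $\mathcal V_r^0\subseteq\mathbb S^H$ has $\mathrm{sd}(\mathcal V_r^0)\ge1$.*

*Then POP (6) satisfies $\mathrm{sd}_r=r+\mathrm{sd}(\mathcal V_r^0)$.*

The idea is that the first $r$ steps separate the variables. During these steps FRA-CE cannot use the equation $\epsilon=0$, so by (ii) it makes no progress on $K$.

Let $\mathcal G$ be the face of $\mathcal K$ in which $\sigma_j^\pm$ have range $\mathbb R[z^{(j)}]_{r-1}$, $\sigma_j^\circ$ has range $\mathbb R[z^{(j)}]_{r-2}$, and $\sigma_0$ has range

$$\mathbb R\ \oplus\ \bigoplus_je_j\mathbb R[z^{(j)}]_{r-1}\ \oplus\ s_1\mathbb R[x]_{r-1}\ \oplus\ s_2\mathbb R[y]_{r-1}. \tag{7}$$

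**Lemma 3.2.** *For POP (6) and $r\ge2$, we have $\mathcal F_r\subseteq\mathcal G$.*

*Proof :* We apply Lemma 2.5 in three ways, and then use one more certificate.

(a) Take the whole space, $\eta=(e,c,s)$ and $\delta=1$. The leading parts of the constraints are $e_j^2\pm h_j$ and $e_j^2(1-\|z^{(j)}\|^2)$. They are positive when every $e_j$ is $1$ and $z=0$, $s=0$. Hence the elements of $U_0^{r-1}$ have degree at most one in $(e,c,s)$, and the other ranges of $\mathcal F_{r-1}$ lie in $\mathbb R[z]$.

(b) Take $V=\{e=0,\ c=0,\ s=0\}$, $\eta=z$ and $\delta=0$. All constraints vanish on $V$. Hence the elements of $U_0^r$ are constant on $V$.

(c) Fix $j$. Define $V$ by $c=0$ and $e_i=0$ for $i\ne j$, together with $s_1=0$ unless $v_j=A$, and $s_2=0$ unless $v_j=B$. Let $\eta$ consist of the variables of $z$ outside $z^{(j)}$, and let $\delta=0$. The constraints with index $i\ne j$ vanish on $V$. The three constraints with index $j$ do not involve $\eta$ on $V$, and they are positive when $e_j=1$ and the other variables are $0$.

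Hence, in $\mathcal F_r$, the ranges of $\sigma_j^\pm$ and $\sigma_j^\circ$ lie in $\mathbb R[z^{(j)}]$. So does the coefficient of $e_j$ in any $u\in U_0^r$. The cases $v_j=A$ and $v_j=B$ also show that the coefficients of $s_1$ and $s_2$ lie in $\mathbb R[x]$ and $\mathbb R[y]$.

(d) Let $L(h)$ be the integral over the unit cube of the part of $h$ of degree two in $c$. By (a), $L$ vanishes on the blocks of $\mathcal F_{r-1}$ other than $\sigma_0$. For $u\in U_0^{r-1}$ we have $L(u^2)\ge0$, with equality only if $u$ does not involve $c$. So $L$ is a certificate for $\mathcal F_{r-1}$, and the elements of $U_0^r$ do not involve $c$. □

*Proof of Theorem 3.1 :* We proceed in four steps.

**Step 1: the equations on $\mathcal G$.** For $X\in\operatorname{span}\mathcal G$, let $Z_{11},Z_{12},Z_{21},Z_{22}$ be the blocks of $X_0$ that belong to the last two summands of (7). Put

$$\Pi(X)=\tfrac14(Z_{11}+Z_{12}+Z_{21}+Z_{22}),\qquad \Delta(X)=\tfrac14(Z_{11}-Z_{12}-Z_{21}+Z_{22}).$$

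Both matrices are positive semidefinite for $X\in\mathcal G$.

Let $X\in\mathcal A_r\cap\operatorname{span}\mathcal G$, and put $v_j=\sigma_j^--\sigma_j^+$. This is a polynomial in $z^{(j)}$ of degree at most $2r-2$. Comparing the coefficients of the $c_i$ in (2) shows that $(v_j)$ solves the enlarged system. With $u=u_{r-1}$, the coefficients of $s_1^2$, $s_1s_2$ and $s_2^2$ give

$$A=u(x)^TZ_{11}u(x),\qquad K=u(x)^TZ_{12}u(y),\qquad B=u(y)^TZ_{22}u(y).$$

Setting $y=x$ in (5), we get $u(x)^T\Delta(X)u(x)=0$. Let $M\succ0$ be the integral of $u(x)u(x)^T$ over the unit cube. We have shown that

$$\Pi(X)-\Delta(X)\in\mathcal V_r^0\quad\text{and}\quad M\bullet\Delta(X)=0\qquad\text{for } X\in\mathcal A_r\cap\operatorname{span}\mathcal G. \tag{8}$$

Here and below, elements of $\mathbb S^H$ are padded with zeros.

For a face $\mathcal E$ of $\mathbb S^H_+$, define

$$\mathcal G[\mathcal E]=\{X\in\mathcal G\mid\Delta(X)=0,\ \Pi(X)\in\mathcal E\}.$$

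This is the face obtained by replacing the last two summands of (7) by the space of all $s_1h(x)+s_2h(y)$ with $h$ in the range of $\mathcal E$. Let $\mathcal E_0=\mathbb S^H_+,\mathcal E_1,\dots$ be the faces (3) for $\mathcal V_r^0$. We will prove that

$$\mathcal F_r\supseteq\mathcal G[\mathcal E_0],\qquad \mathcal F_{r+t}=\mathcal G[\mathcal E_t]\quad(t\ge1). \tag{9}$$

By (iii), it then follows that the last strict decrease leads to $\mathcal F_{r+\mathrm{sd}(\mathcal V_r^0)}$, which is the assertion.

**Step 2: a base point and lifts.** For any tuple $\zeta$ of variables, possibly empty, we have

$$1=\frac1r\sum_{l=0}^{r-1}\|\zeta\|^{2l}+(1-\|\zeta\|^2)\cdot\frac1r\sum_{l=0}^{r-2}(r-1-l)\|\zeta\|^{2l}. \tag{10}$$

The two sums have positive definite diagonal Gram matrices on $\mathbb R[\zeta]_{r-1}$ and $\mathbb R[\zeta]_{r-2}$.

For $\zeta=z^{(j)}$, write (10) as $1=3\tau_j+(1-\|\zeta\|^2)\sigma_j^\circ$. Put $\sigma_j^\pm=\tau_j$ and $\sigma_0=1+\sum_je_j^2\tau_j$. This gives a point $X^\circ\in\operatorname{relint}\mathcal G[\{0\}]$ that represents $f+1$. In particular, $X^\circ\in\mathcal A_r$.

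For $K\in\mathbb S^H$, let $\iota(K)$ be the tuple with $Z_{11}=Z_{12}=Z_{21}=Z_{22}=K$ and all other entries zero. Now let $(K,\epsilon)\in\mathcal V_r$. Choosing $A=K(x,x)$ and $B=K(y,y)$, we extend this pair to unknowns $v_j$ of degree at most $2r-2$ that satisfy all equations except possibly equation $0$.

Let $\Lambda\in\operatorname{span}\mathcal G[\{0\}]$ have $\sigma_j^\pm=\mp v_j/2$ and all other blocks zero. Then

$$\iota(K)+\Lambda\quad\text{represents}\quad\sum_jv_j(h_j-q_j)=-\epsilon c_0. \tag{11}$$

**Step 3: the inclusions $\supseteq$ in (9).** Take the pair given by (ii). For small $\theta>0$, the point $X^\circ+\theta(\iota(K)+\Lambda)$ lies in $\operatorname{relint}\mathcal G[\mathcal E_0]$. It represents $f+1-\theta\epsilon c_0$. By Lemma 2.4, every certificate for $\mathcal F_0,\dots,\mathcal F_{r-1}$ vanishes at this point. Thus the point lies in $\mathcal F_r$, and $\mathcal F_r\supseteq\mathcal G[\mathcal E_0]$.

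Assume that $\mathcal F_{r+t}\supseteq\mathcal G[\mathcal E_t]$, and let $W$ be a certificate for $\mathcal F_{r+t}$. It vanishes at $X^\circ$, and hence on $\operatorname{span}\mathcal G[\{0\}]$. The functional $K\mapsto W\bullet\iota(K)$ is nonnegative on $\mathcal E_t$, and it is zero on $\mathcal V_r^0$ by (11). So it vanishes on $\mathcal E_{t+1}$.

Therefore $W$ vanishes at $X^\circ+\iota(K)$ for $K\in\operatorname{relint}\mathcal E_{t+1}$. This point lies in $\operatorname{relint}\mathcal G[\mathcal E_{t+1}]$, and so $\mathcal F_{r+t+1}\supseteq\mathcal G[\mathcal E_{t+1}]$.

**Step 4: the inclusions $\subseteq$ in (9).** Take a certificate that exposes $\mathcal E_1$ in $\mathbb S^H_+$, and extend it by an identity block on the exponents outside $H$. The resulting matrix $W\succeq0$ is orthogonal to $\mathcal V_r^0$. Choose $\kappa$ with $\kappa M-W\succ0$. The functional

$$W\bullet\Pi(X)+(\kappa M-W)\bullet\Delta(X)$$

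is nonnegative on $\mathcal G$, and its zero set there is $\mathcal G[\mathcal E_1]$. By (8), it vanishes on $\mathcal A_r\cap\operatorname{span}\mathcal G$. Lemmas 3.2 and 2.1 give $\mathcal F_{r+1}\subseteq\mathcal G[\mathcal E_1]$.

For $t\ge1$, let $W$ be a certificate that exposes $\mathcal E_{t+1}$ in $\mathcal E_t$. The functional $W\bullet(\Pi(X)-\Delta(X))$ vanishes on $\mathcal A_r\cap\operatorname{span}\mathcal G$, and it equals $W\bullet\Pi(X)$ on $\mathcal G[\mathcal E_t]$. Lemma 2.1 and induction complete the proof. □

## 4. Separated systems for sequences of SDP problems

In this section the coefficients $p_{ij}$ may have any degree. The *degree of a solution* of (4) is the largest degree of the polynomials $v_j$ and $p_{ij}v_j$.

To return to coefficients of degree at most one, we build each product $z^av_j$ by multiplying by one variable at a time, with a new unknown for each partial product. A solution of degree at most $D$ then becomes a solution in which all unknowns have degree at most $D$.

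### 4.1. Polyhedral operators

A linear map $T$ between polynomial rings is *definable* if there is a separated system with two distinguished unknowns $v,v'$ such that:

- every solution satisfies $v'=Tv$;
- every $v$ extends to a solution of degree $O(\deg v+1)$.

Integer linear combinations and compositions of definable maps are definable, and so is multiplication by an integer polynomial.

Substitutions are definable as well. If $z$ and $z'$ are disjoint tuples and $\psi_i\in\mathbb Z[z']$, then $v'(z')=v(\psi(z'))$ holds if and only if

$$v-v'=\sum_i(z_i-\psi_i(z'))\,Q_i$$

for some polynomials $Q_i(z,z')$. These can be taken of degree $O(\deg v+1)$. In particular, we may rename variables freely.

We call a set of integer vectors *polyhedral* if it is defined by a Boolean combination of linear inequalities with integer coefficients. Let $R\subseteq\mathbb N^k\times\mathbb N^l$ be polyhedral. Assume that $b_i\le C(|a|+1)$ for all $(a,b)\in R$ and all $i$, where $C\in\mathbb N$ is a constant and $|a|$ is the sum of the entries of $a$. The *polyhedral operator* $T_R$ is the linear map

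$$z^a\ \mapsto\ \sum_{b:\,(a,b)\in R}\zeta^b.$$

**Lemma 4.1.** *Polyhedral operators are definable.*

*Proof :* The map $z^a\mapsto z^a\sum_{b=0}^{C(|a|+1)}\zeta_1^b$ is defined by the equation

$$(1-\zeta_1)\,v'=v(z)-\zeta_1^{C+1}v(\zeta_1^Cz).$$

Repeating this for $\zeta_2,\dots,\zeta_l$, we send $z^a$ to the sum of all $z^a\zeta^b$ with every $b_i\le C(|a|+1)$. We obtain $T_R$ by keeping the monomials with exponent in $R$ and then substituting $z=(1,\dots,1)$.

It remains to show that restriction to a polyhedral set of exponents is definable. Complements and intersections correspond to differences and compositions. So it suffices to treat a half-space $\{a\mid h^Ta+h_0\ge0\}$.

Write $h_i=h_i^+-h_i^-$ with $h_i^\pm\in\mathbb N$. Substitute $z_i\mu^{h_i^+}\nu^{h_i^-}$ for $z_i$ in $v$, and multiply by $\mu^{h_0^+}\nu^{h_0^-}$. The result can be written uniquely as

$$v_1(z,\mu,\mu\nu)+\nu\,v_2(z,\nu,\mu\nu)$$

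with polynomials $v_1,v_2$ of degree $O(\deg v+1)$. The first term collects the monomials whose $\mu$-exponent is at least their $\nu$-exponent. Hence the required restriction is $v_1(z,1,1)$. □

### 4.2. Reading off the relaxation order

Definable maps may multiply degrees by a constant. To leave room for this, we store the data for order $r$ in monomials of degree $O(\sqrt r)$. Put

$$\rho(\ell,j)=\ell(\ell+1)/2+j+1.$$

On the pairs with $0\le j\le\ell$, this is a bijection onto the positive integers, and $\ell^2/2\le\rho\le(\ell+1)^2$. The next lemma turns the degree bound $2r-2$ into an exact bound on $\rho$.

**Lemma 4.2.** *Let $\kappa\in\{0,1\}$, and let $v$ be an unknown whose monomials are written as $z_1^\ell z_2^j\bar z^a$. There is a separated system containing $v$ with the following properties for every $r$.*

(i) *If all unknowns of a solution have degree at most $2r-2$, then all monomials of $v$ satisfy $\rho(\ell,j)\le r-\kappa$.*

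(ii) *If all monomials of $v$ satisfy $\rho(\ell,j)\le r-\kappa$ and $|a|\le\ell^2$, then $v$ extends to a solution of degree at most $2r-2$.*

*Proof :* Let $\tau$ be an unknown in the variables of $v$ and one new variable $z_0$. Put $D_i=z_i\,\partial/\partial z_i$.

We first express $D_i\tau$. Take a new variable $z_i'$. Let $\hat\tau$ be an unknown in the variables of $\tau$ with $z_i$ replaced by $z_i'$. Let $\tau'$ be an unknown in the variables of $\tau$, and let $Q$ be an unknown in all these variables. The equation

$$\hat\tau=\tau+(z_i'-z_i)\,\tau'+(z_i'-z_i)^2Q$$

forces $\hat\tau$ to be a copy of $\tau$, as we see by setting $z_i'=z_i$. Taylor's formula then gives $\tau'=\partial\tau/\partial z_i$, so $z_i\tau'=D_i\tau$. For every $\tau$ the equation has a solution in which no term has degree above $\deg\tau$.

We may therefore impose the equations

$$\sum_iD_i\tau=(D_1^2+D_1+2D_2+2\kappa)\,\tau,\qquad \tau-v=(z_0-1)\,Q',$$

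where the sum runs over all variables of $\tau$. The first equation says that each monomial $z_0^iz_1^\ell z_2^j\bar z^a$ of $\tau$ has total degree $2\rho(\ell,j)-2+2\kappa$. The second says that $v=\tau|_{z_0=1}$. This proves (i).

For (ii), obtain $\tau$ from $v$ by multiplying each monomial by $z_0^{\ell^2+j+2\kappa-|a|}$. □

### 4.3. The main theorem

We recall a result on logic programs. Write $[\ell]=\{0,\dots,\ell\}$. A *program* is a finite set of rules

$$R_0(a^0)\leftarrow R_1(a^1),\dots,R_l(a^l),\ \psi\qquad(l\ge0).$$

The $R_i$ are relation symbols and the $a^i$ are tuples of variables. The condition $\psi$ is a Boolean combination of integer linear inequalities in the variables and $\ell$.

An *instance* over $[\ell]$ is an assignment of values in $[\ell]$ to the variables of a rule such that $\psi$ holds. An *atom* is a relation symbol applied to a tuple of values. The *derivable* atoms form the smallest set that contains the left side of an instance whenever it contains all atoms on the right side.

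**Theorem 4.3.** *([12]; see also [1, Section 17.4] and [5]) Let $E_\ell\subseteq[\ell]^k$, $\ell\ge1$, be relations that can be listed in time polynomial in $\ell$. Then there is a program with a symbol $E$ such that, for every $\ell\ge1$, the atom $E(a)$ is derivable over $[\ell]$ if and only if $a\in E_\ell$.*

This is the theorem that semipositive Datalog expresses all polynomial-time queries on ordered structures with successor, minimum and maximum, applied to $[\ell]$.

We can now state our main result.

**Theorem 4.4.** *For $r\ge1$, let $P_r$ be a feasible, but not strictly feasible, SDP problem with rational data. Assume that the data of $P_r$ can be written out in time polynomial in $r$. Then there is a POP of the form (6), with integer coefficients, such that*

$$\mathrm{sd}_r=r+\mathrm{sd}(P_r)\quad\text{for all sufficiently large } r.$$

*Proof :* We construct a separated system to which Theorem 3.1 applies.

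**Step 1: a normal form.** Let $\mathcal L_r$ be the span of the affine space of $P_r$. Then $\mathrm{sd}(\mathcal L_r)=\mathrm{sd}(P_r)\ge1$, and homogeneous integer equations for $\mathcal L_r$ can be computed in polynomial time.

Using auxiliary real variables for doublings and partial sums, we replace these by polynomially many equations of the form

$$Y_a=Y_{a'}+Y_{a''},$$

where the $Y$'s include the matrix entries. For example, $Y_a=0$ is written as $Y_a=Y_a+Y_a$.

Let $r=\rho(\ell,j)$ with $j\le\ell$ and $\ell\ge1$. There is a constant $k$ such that the matrix size and the number of auxiliary variables are at most $(\ell+1)^k$. We pad the matrix with zero rows and columns, enforced by further equations, so that it is indexed by $[\ell]^k$. By Lemma 2.2, this does not change $\mathrm{sd}(\mathcal L_r)$.

We index the $Y$'s by $[\ell]^{2k+1}$, with $Y_{(0,b,b')}$ standing for the matrix entry $X_{bb'}$. Let $E_\ell$ be the set of tuples $(j,a,a',a'')$ such that $Y_a=Y_{a'}+Y_{a''}$ is one of the equations for $r=\rho(\ell,j)$. Fix a program for these relations by Theorem 4.3.

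**Step 2: an infinite linear system.** A *level* is a pair $(\ell,j)$ with $j\le\ell$ and $\ell\ge\ell_0$, where the constant $\ell_0$ is chosen in Step 3. Each level has its own copy of the following real variables:

- two variables $\alpha$ and $\beta$;
- a variable $\omega[R(a)]$ for each atom over $[\ell]$;
- variables $Y_a^+$ and $Y_a^-$ for $a\in[\ell]^{2k+1}$, where we put $Y_a=Y_a^+-Y_a^-$.

At each level we impose

$$\omega[R_0(a^0)]\le\alpha+\beta+\sum_{i=1}^l\omega[R_i(a^i)]\qquad\text{for every instance of a rule}, \tag{12}$$

$$\pm(Y_a-Y_{a'}-Y_{a''})\le\omega[E(j,a,a',a'')]\qquad\text{for all } a,a',a'', \tag{13}$$

$$Y_{(0,b,b')}=Y_{(0,b',b)}\qquad\text{for all } b,b'. \tag{14}$$

One further equation links the levels:

$$\epsilon=\sum_{\text{levels}}\beta. \tag{15}$$

We write (12) and (13) as equations with slack variables, and we impose no sign conditions. Thus (12)–(15) is a homogeneous linear system. We consider only solutions that vanish at all but finitely many levels.

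Let $w$ be the vector of all variables $\beta$, $\omega$, $Y^\pm$ and all slacks. Let $X^{(\ell,j)}$ be the matrix $(Y_{(0,b,b')})$ of the level $(\ell,j)$, and put

$$K=\operatorname{Diag}(w)\oplus\bigoplus_{\text{levels}}X^{(\ell,j)}. \tag{16}$$

The inequalities (12) and (13) hold whenever $w\ge0$.

**Step 3: the separated system.** We index each entry of $w$, and each row of $X^{(\ell,j)}$, by a vector $(\ell,j,a)$. The first entry of $a$ is a tag for the kind of variable or row, and the rest is its own index, padded with zeros to a common length. We choose $\ell_0\ge1$ so large that all entries of $a$ are at most $\ell$ and $|a|\le\ell^2$.

The arrays $w$, $\alpha$ and $K$ are now coefficient arrays of polynomials, and their index sets are polyhedral. Each of (12)–(16) consists of finitely many families of equations. Within a family, the index of each variable is tied to the index of the equation by linear conditions. Moreover, all entries of the index of the equation are bounded by $\ell$.

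Hence each family says that an integer combination of polyhedral operators, applied to $w$, $\alpha$, $K$ and $\epsilon$, is zero. The same is true of the requirement that $w$ and $\alpha$ be supported on their index sets. By Lemma 4.1, all these conditions are expressed by one separated system.

We add the systems of Lemma 4.2, with $\kappa=0$ for $w$ and $\kappa=1$ for $\alpha$. Finally, we pass to coefficients of degree at most one.

We claim that, for large $r$, the space $\mathcal V_r$ consists exactly of the pairs $(K,\epsilon)$ that come from solutions of (12)–(16) with

$$w=0\ \text{ at the levels with }\rho>r,\qquad \alpha=0\ \text{ at the levels with }\rho\ge r. \tag{17}$$

These conditions are necessary by Lemma 4.2(i). Conversely, under (17) the polynomials $w$, $\alpha$ and $K$ have degree $O(\sqrt r)$. The unknowns coming from Lemma 4.1 can then be chosen to give a solution of degree $O(\sqrt r)$, which is at most $2r-2$ for large $r$. Lemma 4.2(ii) supplies the remaining unknowns. This proves the claim.

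**Step 4: the singularity degree.** Let $H$ be the set of row indices of (16) at the levels with $\rho\le r$. For large $r$ their degrees are at most $r-1$, so condition (i) of Theorem 3.1 holds.

For condition (ii), make the following choices at each of these levels. Let $X^{(\ell,j)}$ be the identity, let the other $Y_a$ be $0$, and take all $Y_a^\pm$ positive. Put $\omega=4$, $\beta=5$ and $\alpha=0$, and define $\epsilon$ by (15). All slacks are positive, so $K$ is positive definite on $H$.

Now let $\epsilon=0$ and $w\ge0$. We determine which matrices $X^{(\ell,j)}$ are possible. By (15), all $\beta$ vanish, and the levels are independent of each other.

At a level with $\rho<r$, every symmetric matrix is possible. Indeed, we can take all $\omega$ equal to a large constant and $\alpha$ still larger.

At the level with $\rho=r$, we have $\alpha=0$. By (12) and induction on derivations, $\omega$ vanishes on all derivable atoms. Then (13) enforces the equations of Step 1, so $X^{(\ell,j)}\in\mathcal L_r$.

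Conversely, take an element of $\mathcal L_r$, and choose $Y$ satisfying those equations, with $Y^\pm\ge0$. Put $\omega=0$ on the derivable atoms, and let $\omega$ be a large constant on all others. Then (13) holds. So does (12), because an instance with an underivable left side has an underivable atom on its right side.

Thus the cone $\mathcal P$ of Lemma 2.3, formed for $\mathcal V_r^0$, projects onto the block diagonal sum of $\mathcal L_r$ and full spaces of symmetric matrices. Lemmas 2.2 and 2.3 give $\mathrm{sd}(\mathcal V_r^0)=\mathrm{sd}(\mathcal L_r)\ge1$. Theorem 3.1 completes the proof. □

## 5. Applications

### 5.1. Prescribed numbers of steps

For $N\ge1$, consider the homogeneous form of Sturm's example [13], with rows and columns indexed by $0,\dots,N$:

$$\mathcal S_N=\{S\in\mathbb S^{N+1}\mid S_{NN}=0,\ \ S_{ii}=S_{0,i+1}\ \ (1\le i<N)\}.$$

A certificate for the full cone has $(0,0)$ entry zero, so its row $0$ vanishes. It is therefore a multiple of the functional $S_{NN}$. Deleting row and column $N$ leaves $\mathcal S_{N-1}$, or a strictly feasible problem if $N=1$. Hence $\mathrm{sd}(\mathcal S_N)=N$, and only row $0$ survives in the minimal cone.

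Theorem 4.4 with $P_r=\mathcal S_{\phi(r)-r}$ gives the following.

**Corollary 5.1.** *Let $\phi$ be an integer function with $\phi(r)>r$ that is bounded by a polynomial and computable in time polynomial in $r$. Then there is a POP of the form (6) with $\mathrm{sd}_r=\phi(r)$ for all sufficiently large $r$.*

Finitely many values of $\phi$ may of course be changed. For instance, one POP has $\mathrm{sd}_r=r^3$ at all large prime orders and $\mathrm{sd}_r=r+1$ at all other large orders.

We make three remarks on the assumptions.

First, the polynomial bound is necessary, since $\mathrm{sd}_r\le(m+1)\binom{n+r}{n}$. For the same reason, the number of variables must depend on $\phi$.

Second, the relaxations of a rational POP can be written out in time polynomial in $r$. So the computability assumption is also necessary for rational POPs, provided that the singularity degree of a feasible rational SDP problem can be computed in polynomial time. We do not know whether it can.

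Third, suppose that the feasible set of (1) is unbounded and (2) is feasible. Then the bound $\phi(r)>r$ can be lowered by at most a constant depending on $\deg f$. To see this, put $d=\lfloor\deg f/2\rfloor+1$. If $\mathcal F_t=\mathcal K_{\min}$ for some $t\le r-d$, then Lemma 2.4 gives a feasible solution in which $\sigma_0-\theta\sum_i\xi_i^{2d}$ is a sum of squares for some $\theta>0$. Then $f-\lambda\ge\theta\sum_i\xi_i^{2d}$ on an unbounded set, which is impossible. Hence $\mathrm{sd}_r\ge r-\lfloor\deg f/2\rfloor$.

### 5.2. Error bounds

We say that (2) has an *error bound with exponent $\gamma$* if, on each bounded subset of $\mathcal A_r$, there is a constant $C$ such that

$$\operatorname{dist}(X,\mathcal A_r\cap\mathcal K)\le C\operatorname{dist}(X,\mathcal K)^\gamma.$$

Sturm's exponent $2^{-\mathrm{sd}}$ can be far from the best one in general. For our problems it is correct up to the factor $2^r$.

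**Corollary 5.2.** *For the POP constructed in Corollary 5.1 and all sufficiently large $r$, relaxation (2) has no error bound with exponent $\gamma>2^{r-\phi(r)}$.*

*Proof :* Put $N=\phi(r)-r$. For $S\in\mathcal S_N$, let $\hat S$ be the block diagonal matrix with $S$, padded with zeros, at the level $\rho=r$ and with zeros at the lower levels.

In the notation of Lemma 2.3, choose a linear map $S\mapsto w(S)$ with $\operatorname{Diag}(w(S))\oplus\hat S\in\operatorname{span}\mathcal P$. The support of $w(S)$ lies in $J$. For $\theta>0$, put

$$K(S)=\operatorname{Diag}(\theta w^\circ+w(S))\oplus\hat S\ \in\ \mathcal V_r^0.$$

Choose $\Lambda$ in (11) as a linear function of $K$, and define

$$\Psi(S)=X^\circ+\iota(K(S))+\Lambda(K(S))\ \in\ \mathcal A_r.$$

Fix a small $\theta$. For $S$ near $0$, the vector $\theta w^\circ+w(S)$ is nonnegative and $X^\circ+\Lambda(K(S))\in\mathcal K$. Hence $\operatorname{dist}(\Psi(S),\mathcal K)\le2\operatorname{dist}(S,\mathbb S_+^{N+1})$.

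Now let $v=(1,\tau,\tau^2,\tau^4,\dots,\tau^{2^{N-1}})^T$. Let $S$ be $\theta'vv^T$ with its $(N,N)$ entry replaced by $0$, where $\theta'>0$ is small and fixed. Then $S\in\mathcal S_N$, and $\operatorname{dist}(\Psi(S),\mathcal K)=O(\tau^{2^N})$ as $\tau\downarrow0$.

One entry of $\Psi(S)$ equals $S_{01}=\theta'\tau$. This entry vanishes on the minimal cone, by (9) and the ranges computed in Lemmas 2.2 and 2.3. So the distance from $\Psi(S)$ to the feasible region is at least $\theta'\tau$, which forces $\gamma\le2^{-N}$. □

## 6. Concluding remarks

The count $2r-1$ found in [14] reflects no general law for SOS relaxations. For one fixed POP, FRA-CE can spend $r$ steps on lowering degrees and then repeat, step by step, its run on any prescribed polynomial-time sequence of rational SDP problems that are feasible but not strictly feasible. This happens although the POP is strictly feasible, has a convex quadratic objective, and is solved exactly by every relaxation of order at least two.

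Our results concern the feasible region of the SOS relaxation for POPs without a ball constraint. With the constraint $1-\|\xi\|^2\ge0$, an identity like (10) makes that region strictly feasible.

The construction uses many variables, and we have not tried to reduce their number. It would be interesting to know the smallest $n$ for which $\mathrm{sd}_r$ can grow superlinearly and, for each $n$, the largest possible growth exponent.
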